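# Convergence, post-training and an all-or-nothing transition for Markov models of text

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a better training pipeline make two language models, trained on disjoint data, generate the same text for longer? Their agreement has recently been measured by the survival probability $S(t)$, the chance that they emit the same first $t$ tokens under token-wise maximal coupling. We determine the best achievable survival curve for Markov sources of fixed order, with a large vocabulary, transition probabilities within a constant factor of uniform, and a bounded post-training reward on transitions. The pipeline is arbitrary, and its two runs may share a random seed. It only has to predict the reward-tilted chain to accuracy $\delta$ along its own generations, for all sources in a shrinking neighbourhood of the teacher. With $N$ transition probabilities, $n$ training tokens and $\sqrt{N/n}\ll\delta\ll1$, there are two phases. If $n\ll N^2/\delta^2$, the optimal worst-case curve is $e^{-t/L_\star}+o(1)$ for an explicit $L_\star\asymp\sqrt{n/N}$. Counting followed by exact KL-regularised post-training attains it, constant included. If $n\gg N^2/\delta^2$, shared randomness can make the two models identical with high probability. The formula for $L_\star$ shows which rewards help convergence and which harm it. The proof is a Cramér–Rao argument for two replicas conditioned on their survival, which also gives a non-asymptotic bound for general parametric sources.

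## 1 Introduction

How much data do two generative models need before they agree? Kadkhodaie et al. (2024) proposed that diffusion models generalise when independently trained copies turn the same noise into the same image, and Maillard & Goldt (2026) analysed this *convergence* in linear models. Anonymous (2026) carried the idea over to text. They sample two models under maximal coupling and record how long the two sequences stay identical. For a Poisson surrogate of the counting estimator of a uniform Markov chain, they compute the decay rate of the survival probability.

That calculation concerns one estimator, so it does not tell us whether the disagreement is due to the data or to the way the data are used. Anonymous (2026) raise this issue when they ask whether post-training increases convergence, through shared objectives and biases, or decreases it by amplifying earlier differences.

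There is room for a positive answer. Two runs can share a seed, round their predictions to common values, steer away from uncertain contexts, and use the entire generated history. They can also try to concentrate their disagreements on a few unlucky runs. A bound on average disagreement therefore does not bound survival. We must control the disagreement of two models *given that they have agreed so far*.

Our results are the following.

- **A general limit on survival.** For smooth parametric sources, we bound the survival probability of any pipeline whose generations reproduce the statistics of the source. The bound depends on the Fisher information and on the tails of the score, see section 2.
- **The optimal survival curve.** For large-vocabulary Markov chains of fixed order with transition probabilities of comparable size, no locally accurate pipeline improves on counting in the worst case while $n\ll N^2/\delta^2$. For $n\gg N^2/\delta^2$, survival can be made infinite, see theorem 3.1.
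- **The effect of post-training.** In the first phase, a bounded reward on transitions changes the optimal survival length by an explicit factor. This factor depends only on how frequent the favoured transitions were in pre-training, see section 3.2.

### Further related work

**Replicability.** An algorithm is replicable if two runs with a shared seed return identical outputs (Impagliazzo et al., 2022). Bun et al. (2023) prove lower bounds by fingerprinting, and Hopkins et al. (2024) relate the cost of replicable mean estimation to the tilings of Kindler et al. (2008). Banihashem et al. (2026) give a quadratic lower bound for adaptive composition. Our construction above the transition uses the known mechanism of noise plus correlated sampling (Angel & Spinka, 2019; Li & Anantharam, 2021; Daliri et al., 2024). Our contribution is the converse below the transition. It applies to the much weaker requirement that two samples agree for a while, and it is exact to leading order.

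**Techniques.** We integrate by parts against a prior, as in the van Trees inequality (Gill & Levit, 1995), and measure optimality locally, as in Hájek (1972). The idea that conditioning on past success barely affects a typical coordinate comes from parallel repetition (Raz, 1998; Rao, 2011). Our constant reflects the extremality of half-lines under Gaussian noise (Borell, 1985). Minimax *estimation* of Markov chains is treated by Hao et al. (2018).

**Post-training.** Recent studies examine how post-training affects output diversity and homogeneity (Karouzos et al., 2026; Fortier et al., 2026; Skobelev et al., 2026). We know of no earlier result on the best survival probability that post-training can achieve.

## 2 A limit on survival for general pipelines

**Pipelines.** We fix a vocabulary $[V]$ and a prompt. A model $q$ gives a next-token law $q(\cdot\mid x)$ after every continuation $x$ of the prompt. A *pipeline* is any measurable map from a data set $D$ and a seed $\omega$ to a model, so it covers architecture, pre-training and post-training. Two runs use independent data sets $D,D'$ and the same seed. Unshared randomness is counted as part of $D$, and primes denote the second run. The survival probability under token-wise maximal coupling is

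$$S(t)=\mathbb E\sum_{x\in[V]^t}\prod_{l=1}^t\min\{q(x_l\mid x_{<l}),\,q'(x_l\mid x_{<l})\}.\tag{1}$$

We write $\Delta_t=S(t-1)-S(t)$ for the probability of splitting at token $t$.

**Method: two replicas.** A *record* of length $t$ is a triple $z=(\omega,x,u)$ with $x\in[V]^t$ and $u\in[0,1]^t$. Let $dz$ be the product of the law of the seed, counting measure and Lebesgue measure. Put

$$f_z(D)=\prod_{l=1}^t\mathbf 1\{u_l<q(x_l\mid x_{<l})\},\qquad \psi_z=\mathbb E_D f_z(D).$$

Since $\min(p,p')=\int_0^1\mathbf 1\{u<p\}\mathbf 1\{u<p'\}\,du$ for $p,p'\in[0,1]$, we have

$$S(t)=\int\psi_z^2\,dz,\qquad \Delta_{t+1}=\int\mathbb E\big[f_zf_z'\,d_{\rm TV}\big(q(\cdot\mid x),q'(\cdot\mid x)\big)\big]\,dz.\tag{2}$$

Thus, given survival and the record, the two data sets are still independent and identically distributed.

Integrating $f_z$ over $u$ gives the probability that the model generates $x$. Integrals with a single factor $f_z$ are therefore averages along one model's own generations. In particular, $\psi_z\,dz$ is a probability measure, and integrating $\psi_z$ over $(x_t,u_t)$ gives the value of $\psi$ at the shortened record.

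**Results.** Let the source depend on a parameter $\theta$ in a cube $\Theta\subset\mathbb R^N$ of side $2\rho/\sqrt N$. Suppose that the training text takes finitely many values, with positive and continuously differentiable probabilities. Let $G\in\mathbb R^N$ be its score. Fix statistics $\varphi:[V]^m\to\mathbb R^N$, and let $\hat\theta(x)$ be the model's expectation of $\varphi$ on the $m$ tokens that follow $x$.

**Theorem 2.1** (Two-replica Cramér–Rao bound)**.** *Let $I,R,\delta>0$. Suppose that for all $\theta\in\Theta$ and $t\ge0$, with $x_{1:t}$ generated by the model,*

$$\operatorname{Cov}(G)\preceq I\cdot\mathrm{Id},\qquad \mathbb E\Big(\max_y|\langle\varphi(y),G\rangle|-R\Big)_+\le1,\qquad \mathbb E\|\hat\theta(x_{1:t})-\theta\|_2^2\le\delta^2 .$$

*Then the survival probability, averaged over a prior that depends only on $\Theta$, satisfies*

$$S(t)\le\exp\Big(-\frac N{2R}\Big\lfloor\frac tm\Big\rfloor\Big)+\frac{2+2\delta\sqrt I}{N}+\frac{\pi\delta}{\rho}.\tag{3}$$

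The proof is in appendix A.

**Discussion.** Suppose that $I\asymp n$, $\|\varphi\|_2\le\sqrt N$ and $\delta\ll\rho$. Each $\langle\varphi(y),G\rangle$ then has variance $O(nN)$. If its tails are Gaussian on that scale, we can take $R$ of order $\sqrt{nN\log(V^mnN)}$. For fixed $m$ and large $N$, survival then ends after about $\sqrt{n/N}$ tokens, up to logarithms, unless $n\gtrsim N^2/\delta^2$. For Markov chains, both scales turn out to be exact.

## 3 Optimal convergence in a Markov chain

### 3.1 An all-or-nothing transition

**The teacher.** Fix an order $k\ge1$ and a constant $B\ge1$. A *state* $s\in[V]^k$ consists of the last $k$ tokens. A *transition* $e=(s,j)$ appends the token $j$ and leads to the state $s\circ j$. There are $N=V^{k+1}$ transitions. The teacher $P^\star$ satisfies

$$\frac1{BV}\le P^\star_{sj}\le\frac BV .$$

The data are $n$ transitions of one stationary trajectory of a source $P$ in

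$$\mathcal P=\{\text{chains }P:\ |P_e/P^\star_e-1|\le\rho\ \text{ for all }e\}.$$

We set $\lambda=n/N$. The prompt is any sequence of at least $k$ tokens.

**Post-training.** Let $r_e\in[-B,B]$ be a reward. For a nonnegative array $P$, view $(P_{sj}e^{r_{sj}})$ as a matrix on states. Let $\Lambda$ be its Perron eigenvalue and $v$ a nonnegative right eigenvector, and define

$$\mathcal T(P)_{sj}=P_{sj}\,e^{r_{sj}}\,\frac{v_{s\circ j}}{\Lambda v_s}.\tag{4}$$

If this is undefined, we use the uniform chain. For a chain $P$ with positive entries, $\mathcal T(P)$ maximises the long-run reward minus the KL divergence from $P$ (Todorov, 2006). This is the long-run form of the usual objective of preference optimisation (Rafailov et al., 2023). The choice $r=0$ gives $\mathcal T(P)=P$ and describes pre-training alone.

Let $Q^\star=\mathcal T(P^\star)$. Write $\mu_s,\mu_e$ for the stationary frequencies of states and transitions under $P^\star$, and $\nu_s,\nu_e$ for those under $Q^\star$. Define

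$$L_\star=\frac{\sqrt{\pi n}}{\sum_e\nu_e\,\mu_e^{-1/2}}\asymp\sqrt\lambda .\tag{5}$$

**Accuracy.** We take $V\to\infty$ with $k$ and $B$ fixed. Everything else may depend on $V$, and $a\ll b$ means $a/b\to0$. A pipeline is *$\delta$-accurate* if

$$\sup_{P\in\mathcal P}\ \sup_{t\ge0}\ \Pr\Big(d_{\rm TV}\big(q(\cdot\mid x_{1:t}),\,\mathcal T(P)_{s_t}\big)>\delta\Big)\longrightarrow0 ,\tag{6}$$

where the model generates $x_{1:t}$ and $s_t$ is the resulting state. The probability is over data, seed and generation. The model need not be Markov, and the pipeline may know $P^\star$, $r$ and all the other parameters. Only the source $P$ is unknown.

**Theorem 3.1** (Optimal survival curve)**.** *In this setting, assume $\lambda^{-1/2}\ll\delta\ll\rho\ll1$.*

*(i) Let $\hat P$ be the array of empirical transition probabilities. The pipeline $\mathcal T(\hat P)$ is $\delta$-accurate and, uniformly in $t$ and $P\in\mathcal P$,*

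$$S(t)=e^{-t/L_\star}+o(1).$$

*(ii) Suppose that $n\ll N^2/\delta^2$. There is a prior on $\mathcal P$ under which every $\delta$-accurate pipeline has average survival probability*

$$S(t)\le e^{-t/L_\star}+o(1),\qquad\text{uniformly in }t.$$

*(iii) Suppose that $n\gg N^2/\delta^2$. There is a $\delta$-accurate pipeline whose two runs return the same model with probability $1-o(1)$, uniformly in $P\in\mathcal P$. Hence $S(t)=1-o(1)$ uniformly in $t$.*

Part (ii) is proved in appendix C, and parts (i) and (iii) in appendix D.

The theorem gives the price of convergence in accuracy. Counting has error of order $\sqrt{N/n}$. A pipeline that accepts an error larger by any factor $o(\sqrt N)$ gains nothing in the worst case. A factor much larger than $\sqrt N$ buys complete agreement.

**Idea of the proof.** An accurate prediction must move when the corresponding source parameter moves. The data cannot resolve moves smaller than $\lambda^{-1/2}$, so two predictions must differ by about that much. Conditioning on survival could spoil this argument by favouring parameter values at which the prediction is locally constant. However, survival is a single event, and the current transition is spread over $N$ possibilities. Its effect on a typical parameter is of order $\delta\sqrt{\lambda/N}$, which vanishes exactly when $n\ll N^2/\delta^2$.

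### 3.2 Does post-training increase convergence?

Below the transition, eq. (5) gives

$$\frac{L_\star(\text{after post-training})}{L_\star(\text{before})}=\frac{\sum_e\mu_e\,\mu_e^{-1/2}}{\sum_e\nu_e\,\mu_e^{-1/2}}.\tag{7}$$

A reward helps exactly when it lowers the average of $\mu_e^{-1/2}$ along generated text, that is, when it favours transitions that were frequent in pre-training. By part (ii), no further shared bias compatible with eq. (6) improves on this in the worst case.

**Case study: the uniform teacher.** Here $\mu_e=1/N$, so $L_\star=\sqrt{\pi\lambda}$ for *every* bounded reward. For $k=1$, Anonymous (2026) obtain the per-token survival factor $h(\lambda)=1-e^{-2\lambda}[I_0(2\lambda)+I_1(2\lambda)]$, and $1-h(\lambda)\sim(\pi\lambda)^{-1/2}$. At large $\lambda$, their rate is therefore optimal among all accurate pipelines in this phase.

**Case study: the spiked chain.** Take their model $P^\star_{ij}=(1-\beta u_iu_j)/V$, with balanced signs $u_i=\pm1$ and $0<\beta<1$. The reward $r_{ij}=-\gamma u_iu_j$ produces another spiked chain, with $\beta'=\tanh(\gamma+\operatorname{artanh}\beta)$. Hence

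$$L_\star=2\sqrt{\pi\lambda}\,\Big(\frac{1+\beta'}{\sqrt{1+\beta}}+\frac{1-\beta'}{\sqrt{1-\beta}}\Big)^{-1}.$$

A reward that reinforces the alternation of the two word classes increases convergence. A reward that opposes it decreases convergence.

**Why accuracy is measured on generated text.** Accuracy on held-out text would not suffice. Modify $\mathcal T(\hat P)$ so that it emits the token $1$ with an additional probability $\delta$, and always follows a $1$ by another $1$. Its error is at most $2\delta$, except on a fraction $O(1/V)$ of held-out contexts. At each step, two such models enter the loop together with probability at least $\delta$, and split with probability $O(\lambda^{-1/2})\ll\delta$. They therefore survive forever with probability $1-o(1)$. Long survival is informative only together with a check on the generated text.

## 4 Concluding perspectives

For the chains studied here, the best local worst-case convergence is set by the data and the reward until $n$ reaches the order of $N^2/\delta^2$. An inductive bias that does better throughout the neighbourhood before that point must be inaccurate on some nearby source.

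Several questions remain. We do not determine the optimal curve in the window $n\asymp N^2/\delta^2$. Our errors are additive, so they control quantiles of the splitting time, and not its mean over an unbounded horizon. The assumption of comparable transition probabilities excludes Zipfian text, where frequent and rare transitions might cross the threshold at different sample sizes. Finally, rewards that depend on a whole sequence fall outside theorem 3.1.

**AI use statement.** This paper, including its proofs, was written by an AI system. It reports no experiments.

## A Proof of theorem 2.1

Fix a record $z$ of length $t$ and drop it from the notation. Put $b(\theta)=\mathbb E[f(\hat\theta-\theta)]$. Differentiation gives $\nabla\psi=\mathbb E[fG]$ and $\operatorname{div}b=\mathbb E[f\langle\hat\theta-\theta,G\rangle]-N\psi$. By independence of the two data sets,

$$N\psi^2=\mathbb E[ff'\langle\hat\theta-\hat\theta',G\rangle]+2\langle b,\nabla\psi\rangle-\operatorname{div}(\psi b).\tag{A.1}$$

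Integrate over $z$ and over the prior $w(\theta)\propto\prod_i\cos^2\big(\pi\sqrt N(\theta_i-\theta^0_i)/2\rho\big)$, where $\theta^0$ is the centre of $\Theta$. This prior vanishes on the boundary and has $\mathbb E_w\|\nabla\log w\|_2^2=\pi^2N^2/\rho^2$. The left side becomes $NS(t)$. We bound the three terms on the right.

*First term.* Let $d$ be the total variation distance between the two models' laws of the next $m$ tokens, and let $G^*=\max_y|\langle\varphi(y),G\rangle|$. Then

$$\langle\hat\theta-\hat\theta',G\rangle\le2dG^*\le2Rd+2(G^*-R)_+ .$$

Any coupling splits within $m$ steps with probability at least $d$. The first term thus contributes at most $2R\,(S(t)-S(t+m))+2$.

*Second term.* Let $\mathcal E=\mathbb E[f\|\hat\theta-\theta\|_2^2]$, so that $\int\mathcal E\,dz\le\delta^2$. Cauchy–Schwarz gives $\|b\|_2^2\le\psi\mathcal E$ and $\|\nabla\psi\|_2^2\le I\psi$. Since $\int\psi^2dz\le1$, we have $\int\psi\sqrt{\mathcal E}\,dz\le\delta$. The contribution is at most $2\delta\sqrt I$.

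*Third term.* Integration by parts turns it into $\mathbb E_w\int\psi\langle b,\nabla\log w\rangle\,dz\le\pi N\delta/\rho$.

Let $\eta$ be the sum of the last two terms of eq. (3). We have shown that

$$S(t)-\eta\le\frac{2R}N\big(S(t)-S(t+m)\big).$$

So $(S-\eta)_+$ is multiplied by at most $e^{-N/2R}$ every $m$ steps. ∎

## B Two facts about the chains

From now on, constants depend only on $k$ and $B$ unless indicated. "With high probability" means with probability $1-o(1)$.

Call a chain *regular* if its transition probabilities are $\asymp1/V$. Its $k$-th power has all entries $\asymp V^{-k}$. It therefore contracts vectors of zero sum in $\ell^1$ by a factor $1-c$, and the mixing time is bounded. If $P$ is regular, the $k$-th power of $(P_{sj}e^{r_{sj}})$ also has comparable entries. So the Perron vector has comparable entries, and $\mathcal T(P)$ is regular.

**Lemma B.1** (Stability of the tilt)**.** *Let $P$ be regular, $Q=\mathcal T(P)$, and $\tilde P$ a nonnegative array. Put $A_e=Q_e\tilde P_e/P_e$. There is a constant $c>0$ with the following property. If $\max_s\|A_s-Q_s\|_1\le c$ and all row sums of $A$ lie within $\epsilon\le c$ of $1$, then $\mathcal T(\tilde P)_e=(1+O(\epsilon))A_e$ for all $e$.*

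*Proof.* Up to a scalar, $A$ is diagonally similar to $(\tilde P_{sj}e^{r_{sj}})$. Hence $\mathcal T(\tilde P)_{sj}=A_{sj}w_{s\circ j}/(\Lambda'w_s)$ for a Perron pair $(\Lambda',w)$ of $A$, and $|\Lambda'-1|\le\epsilon$.

The row sums of $A^k$ lie within $\epsilon'=O(\epsilon)$ of $1$. Its rows are within $O(c)$ of those of $Q^k$ in $\ell^1$. For small $c$, any two of them therefore share mass at least a constant $c_0>0$.

Normalise so that $\max w=1$, and write $\min w=1-d$. Subtract the equations $A^kw=\Lambda'^kw$ at the two extremal states, and cancel a common mass $c_0$. This gives

$$(1-\epsilon')d\le(1+\epsilon'-c_0)-(1-\epsilon'-c_0)(1-d).$$

Thus $d\le2\epsilon'/c_0$. ∎

**Lemma B.2** (Frequencies)**.** *If the entries of two regular chains agree up to factors $1+O(a)$, then so do their stationary laws. If $P$ is regular with stationary law $\mu^P$ and $\lambda\ge1$, then with high probability the numbers $n_s$ of departures from the states satisfy*

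$$n_s=(1+O(\epsilon_V))\,n\mu^P_s\quad\text{for all }s,\qquad \epsilon_V=\sqrt{\frac{\log V}{\lambda V}}=o(\lambda^{-1/2}).$$

*Proof.* Contraction shows that the stationary laws are within $O(a)$ in $\ell^1$. Applying $k$ more steps makes this bound entrywise.

For the counts, we use Bernstein's inequality for Markov chains (Paulin, 2015) in the following form. For a stationary finite chain with mixing time at most $\tau$,

$$\Pr(|n_s-n\mu^P_s|\ge y)\le2\exp\big(-c_\tau y^2/(n\mu^P_s+y)\big),$$

where $c_\tau>0$ depends only on $\tau$. Since $n\mu_s^P\asymp\lambda V$, a union bound over the $V^k$ states completes the proof. ∎

We will also use

$$H_s=\sum_j\frac{Q^\star_{sj}}{\sqrt{\pi n\mu_{sj}}}\asymp\lambda^{-1/2},\qquad \sum_s\nu_sH_s=\frac1{L_\star}.$$

The series $b=\sum_{l\ge0}(Q^\star)^l(H-1/L_\star)$ converges geometrically, and satisfies

$$b-Q^\star b=H-1/L_\star,\qquad\|b\|_\infty=O(\lambda^{-1/2}).\tag{B.1}$$

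## C Proof of theorem 3.1(ii)

We first reduce to independent counts. We then prove an inequality for one transition, sum it over the next token, and finally sum over time.

### C.1 The prior and a Poisson reduction

The hypothesis $n\ll N^2/\delta^2$ allows us to choose $a$ with

$$\delta\ll a\ll\rho,\qquad \eta:=a\sqrt{\lambda/N}\to0 .$$

Draw the $\theta_e$ independently and uniformly from $J=[1-a,1+a]$, and set

$$P^\theta_{sj}=\frac{P^\star_{sj}\theta_{sj}}{\sum_iP^\star_{si}\theta_{si}},\qquad Q^\theta=\mathcal T(P^\theta).$$

For large $V$ we have $P^\theta\in\mathcal P$. By Hoeffding's inequality, with high probability all the sums $\sum_jP^\star_{sj}\theta_{sj}$ and $\sum_jQ^\star_{sj}\theta_{sj}$ equal $1+O(a\sqrt{\log V/V})$. Lemma B.1 then gives

$$\max_e|Q^\theta_e/Q^\star_e-\theta_e|=o(a).\tag{C.1}$$

Now consider independent counts $M_e\sim\operatorname{Pois}(\lambda_e\theta_e)$, where $\lambda_e=(1+C_0a)n\mu_e$ and $C_0$ is a large constant. For each state $s$, make a uniformly shuffled list containing $M_{sj}$ copies of each token $j$. Given its length, this list is i.i.d. with law $P^\theta_s$.

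Simulate $n$ transitions by starting from $\mu$ and reading from the list of the current state. The initial law is within $O(a)$ of stationarity. With high probability, every list has length at least $(1+C_0a)(1-a)(1-O(\epsilon_V))\,n\mu_s$. Extend the lists to infinite i.i.d. sequences and apply lemma B.2. Since $\epsilon_V\ll a$, with high probability no extension is used.

The simulation, which does not use $\theta$, therefore reproduces the data up to $o(1)$ in total variation, uniformly in $\theta$. Composing the pipeline with it preserves eq. (6) for the sources $P^\theta$ and changes $S(t)$ by $o(1)$, uniformly in $t$.

From now on, $D$ consists of the counts and of independent private randomness. We write $\mathbb E$ for expectation at fixed $\theta$, and $\langle\cdot\rangle$ for the prior average. Both $S$ and $\Delta$ include the prior average.

### C.2 One transition

Let $\xi_e=(M_e-\lambda_e\theta_e)/\sqrt{\lambda_e\theta_e}$. For bounded $f(D)$, define the seminorm

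$$\operatorname{Inf}_e(f)=\sup\{|\operatorname{Cov}(f,\ell(\xi_e))|:\ \ell\text{ is 1-Lipschitz}\}.$$

**Lemma C.1** (Most influences are small)**.** *If $|f|\le1$, then for every nonempty set $E$ of transitions,*

$$\frac1{|E|}\sum_{e\in E}\operatorname{Inf}_e(f)\le C\,|E|^{-1/2}\,(\mathbb E|f|)^{k/(k+1)}.$$

*Proof.* For 1-Lipschitz functions $\ell_e$, the variables $\ell_e(\xi_e)-\mathbb E\ell_e(\xi_e)$ are independent and centred, with uniformly bounded moments of order $k+1$. By the Marcinkiewicz–Zygmund inequality, their sum has $L^{k+1}$ norm $O(\sqrt{|E|})$. Apply Hölder's inequality with $\|f\|_{1+1/k}\le(\mathbb E|f|)^{k/(k+1)}$, and optimise each $\ell_e$. ∎

Fix a small $\epsilon>0$. Let $w:J\to[0,1]$ vanish at the endpoints, equal $1$ on the middle fraction $1-\epsilon$ of $J$, and be linear in between. Then $|w'|\le1/(\epsilon a)$.

**Lemma C.2** (Accuracy forces disagreement)**.** *Let $f(D)\in\{0,1\}$ and $\hat\theta(D)\in J$ be functions of the data. Fix a transition $e$ and put*

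$$\psi=\mathbb Ef,\qquad g=\tfrac12\mathbb E\big[ff'|\hat\theta-\hat\theta'|\big],\qquad \mathcal E=\mathbb E\big[f|\hat\theta-\theta_e|\big].$$

*For all sufficiently large $V$, uniformly in $f$, $\hat\theta$ and $e$,*

$$\langle w(\theta_e)\psi^2\rangle\le(1+2\epsilon)\sqrt{\pi\lambda_e}\,\langle g\rangle+C_\epsilon\Big\langle\frac{\mathcal E}a+a\sqrt\lambda\,\psi\operatorname{Inf}_e(f)\Big\rangle .$$

*Proof.* The laws of the data are mutually absolutely continuous, so we may assume $\psi>0$ for all $\theta$. Write $\partial=\partial/\partial\theta_e$ and $h=\operatorname{Inf}_e(f)$. The score for $\theta_e$ is $\sigma\xi_e$, where $\sigma=\sqrt{\lambda_e/\theta_e}=(1+o(1))\sqrt{\lambda_e}$. In particular, $|\partial\psi|\le\sigma h$.

*Step 1: the conditional law moves slowly.* For $y\in J$, let $F=F(y)=\Pr(\hat\theta>y\mid f=1)$. Then

$$g=\psi^2\int_JF(1-F)\,dy .$$

Suppose that $0<F<1$. Let $Z$ be a standard Gaussian, choose $\zeta$ with $\Pr(Z>\zeta)=F$, and let $\mathcal I(F)$ be the Gaussian density at $\zeta$. The function

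$$\ell(x)=(1-F)(x-\zeta)_++F(\zeta-x)_+$$

is 1-Lipschitz, and $\mathbb E\ell(Z)=\mathbb E[Z\mathbf 1\{Z>\zeta\}]=\mathcal I(F)$. Since $f(\mathbf 1\{\hat\theta>y\}-F)$ has mean zero,

$$\psi\,\partial F=\sigma\,\mathbb E\big[f(\mathbf 1\{\hat\theta>y\}-F)(\xi_e-\zeta)\big]\le\sigma\,\mathbb E[f\ell(\xi_e)]\le\sigma\big(\psi\,\mathbb E\ell(\xi_e)+h\big).$$

As $\lambda\to\infty$, $\xi_e$ converges to $Z$ in the 1-Wasserstein distance, uniformly in $e$ and $\theta$. Therefore

$$\partial F\le\sigma\big(\mathcal I(F)+o(1)+h/\psi\big).\tag{C.2}$$

*Step 2: a smoothed median.* We have

$$\int_0^1\frac{p(1-p)}{\mathcal I(p)}\,dp=\int_{\mathbb R}\Pr(Z>\zeta)\Pr(Z\le\zeta)\,d\zeta=\tfrac12\mathbb E|Z-Z'|=\frac1{\sqrt\pi}.$$

We can thus choose a nondecreasing $C^1$ function $\chi$ with $\chi(0)=0$ and $\chi(1)=1$, whose derivative has compact support in $(0,1)$ and satisfies

$$\chi'(p)\le(1+\epsilon)\sqrt\pi\,\frac{p(1-p)}{\mathcal I(p)}.$$

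Define

$$\bar\theta=1-a+\int_J\chi(F(y))\,dy\ \in J .$$

On the support of $\chi'$, the function $\mathcal I$ is bounded below. Since $|J|=2a$, eq. (C.2) gives, for large $V$,

$$\psi^2\,\partial\bar\theta\le(1+2\epsilon)\sqrt{\pi\lambda_e}\,g+C_\epsilon\,a\sqrt\lambda\,\psi h.\tag{C.3}$$

Moreover, $|\bar\theta-\theta_e|\le2a$. Since $\chi$ is Lipschitz and fixes $0$ and $1$, we also have

$$|\bar\theta-\theta_e|\le C_\epsilon\int_J|F(y)-\mathbf 1\{\theta_e>y\}|\,dy=C_\epsilon\,\mathcal E/\psi .$$

*Step 3: integration by parts.* Because $w$ vanishes at the endpoints,

$$\langle w\psi^2(1-\partial\bar\theta)\rangle=\big\langle(\bar\theta-\theta_e)(w'\psi^2+2w\psi\,\partial\psi)\big\rangle\le C_\epsilon\big\langle\mathcal E/a+a\sqrt\lambda\,\psi h\big\rangle .$$

Combining this with eq. (C.3) proves the lemma. ∎

### C.3 One token

All $o(1)$ terms below are for fixed $\epsilon$ and are uniform in $t$. Fix $t\ge k$, and let

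$$\varrho_t(s)=\int\langle\psi_z^2\rangle\,\mathbf 1\{s_t=s\}\,dz$$

be the probability of surviving for $t$ tokens and ending in state $s$. We claim that

$$\sum_s\varrho_t(s)H_s\le(1+2\epsilon)\Delta_{t+1}+o(1)\sum_{l=t-k+1}^t\Delta_l+\frac{C\epsilon+o(1)}{\sqrt\lambda}.\tag{C.4}$$

Choose a constant $K$ with $Q_e^\theta\le K/V$ for all $e$ and $\theta$. Let $\mathcal Z$ be the set of records of length $t$ whose last $k$ coordinates $u_l$ are at most $K/V$. For each $l$, accuracy gives

$$\int\psi_z\,\mathbf 1\{u_l>K/V\}\,dz=\mathbb E\sum_j\big(q(j\mid x_{<l})-K/V\big)_+=o(1),$$

where the expectation includes the seed and the generated text. The records outside $\mathcal Z$ therefore carry survival mass $o(1)$.

Take $z\in\mathcal Z$ with final state $s$, and a token $j$. Apply lemma C.2 with $f=f_z$ and $e=(s,j)$, taking for $\hat\theta=\hat\theta_j$ the projection of $q(j\mid x)/Q^\star_{sj}$ onto $J$. Multiply by

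$$\frac{Q^\star_{sj}}{\sqrt{\pi\lambda_{sj}}}\asymp\frac1{V\sqrt\lambda},$$

sum over $j$, and integrate over $\mathcal Z$. There are four terms.

*The left side.* With high probability, each state has at most $2\epsilon V$ transitions with $w(\theta_e)<1$. The left side is thus at least

$$\sum_s\varrho_t(s)H_s-(C\epsilon+o(1))/\sqrt\lambda .$$

*The disagreement.* Projection onto $J$ is a contraction, so

$$\tfrac12\sum_jQ^\star_{sj}|\hat\theta_j-\hat\theta'_j|\le d_{\rm TV}\big(q(\cdot\mid x),q'(\cdot\mid x)\big).$$

By eq. (2), this term is at most $(1+2\epsilon)\Delta_{t+1}$.

*The error.* This term is at most $C_\epsilon/(a\sqrt\lambda)$ times the mean of $V^{-1}\sum_j|\hat\theta_j-\theta_{sj}|$ along one model's own generations. By eqs. (6) and (C.1), that quantity is $O(\delta)+o(a)=o(a)$ with high probability. It never exceeds $2a$. The term is therefore $o(\lambda^{-1/2})$.

*The influence.* This term is at most $C_\epsilon aX$, where

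$$X=\int_{\mathcal Z}\Big\langle\psi_z\,\frac1V\sum_j\operatorname{Inf}_{sj}(f_z)\Big\rangle dz .$$

The last $k$ tokens determine $s$, and the model could use their probabilities to make survival sensitive to the parameters at $s$. We show that doing so would itself cause splitting.

Let $z_l$ be the record shortened to length $l$, and write $f_l,\psi_l$ for the corresponding quantities. Records with $\psi_t=0$ do not contribute. At fixed $\theta$, put

$$p_l=\psi_l/\psi_{l-1},\qquad \tilde f_l=f_l-p_lf_{l-1}.$$

Then $|\tilde f_l|\le1$ and $\mathbb E|\tilde f_l|=2\psi_{l-1}p_l(1-p_l)$. Since $p_l\le1$,

$$\operatorname{Inf}_e(f_t)\le\operatorname{Inf}_e(f_{t-k})+\sum_{l=t-k+1}^t\operatorname{Inf}_e(\tilde f_l).$$

For the first summand, use $\psi_t\le\psi_{t-k}$ and integrate over the last $k$ steps. The tokens run over all states, and the coordinates $u_l$ range over a volume of at most $(K/V)^k$. By lemma C.1 applied to all $N$ transitions, the contribution to $X$ is at most

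$$K^k\int\Big\langle\psi_{t-k}\,\frac1N\sum_e\operatorname{Inf}_e(f_{t-k})\Big\rangle dz_{t-k}\le\frac C{\sqrt N}.$$

For the summand with index $l$, apply lemma C.1 to the $V$ transitions leaving $s$. The resulting bound depends on the record only through $z_l$, so integrating over later steps replaces $\psi_t$ by $\psi_l$. By Jensen's inequality, the contribution is at most

$$\frac C{\sqrt V}\Big(\int\big\langle\psi_l\,\psi_{l-1}p_l(1-p_l)\big\rangle\,dz_l\Big)^{k/(k+1)}\le\frac C{\sqrt V}\,\Delta_l^{k/(k+1)}.$$

Here we used $\psi_l\psi_{l-1}p_l(1-p_l)\le\psi_{l-1}\psi_l-\psi_l^2$, whose averaged integral is $\Delta_l$.

Recall that $N=V^{k+1}$ and $\eta=a\sqrt{\lambda/N}\to0$. We obtain

$$a\sqrt\lambda\,X\le C\eta+C\eta^{1/(k+1)}\sum_l\big(a\sqrt\lambda\,\Delta_l\big)^{k/(k+1)}=o(1)\Big(1+\sqrt\lambda\sum_l\Delta_l\Big).$$

This proves eq. (C.4).

### C.4 Completion of the proof

We have

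$$\|\min(q,q')-Q^\star_s\|_1\le d_{\rm TV}(q,q')+\|q-Q^\star_s\|_1 .$$

Multiply by $f_zf_z'$ and integrate, bounding $f_z'$ by $1$ in the second term. Accuracy and eq. (C.1) give

$$\|\varrho_{t+1}-\varrho_tQ^\star\|_1\le\Delta_{t+1}+o(1).$$

By eq. (B.1), it follows that

$$\sum_s\varrho_t(s)H_s\ge\frac{S(t)}{L_\star}+\sum_s\big(\varrho_t(s)-\varrho_{t+1}(s)\big)b_s-\frac{C\Delta_{t+1}+o(1)}{\sqrt\lambda}.$$

Combine this with eq. (C.4), and sum over a window of $W=\lceil\sqrt\epsilon\,L_\star\rceil$ consecutive times. The terms containing $b$ telescope to $o(1)$. Since $S$ is nonincreasing and $\sum_l\Delta_l\le1$, for large $V$ and all $t\ge k$ we get

$$(1+\sqrt\epsilon)\,S(t+W)\le S(t)+C\epsilon .$$

Iterating gives $S(k+mW)\le(1+\sqrt\epsilon)^{-m}+C\sqrt\epsilon$ for all $m\ge0$. Since $L_\star\to\infty$, monotonicity yields

$$\limsup_{V\to\infty}\ \sup_t\big(S(t)-e^{-t/L_\star}\big)\le C\sqrt\epsilon .$$

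The constant does not depend on $\epsilon$, and $\epsilon$ was arbitrary. ∎

## D The two optimal pipelines

### D.1 Counting: proof of theorem 3.1(i)

By lemmas B.1 and B.2, replacing $P^\star$ by any $P\in\mathcal P$ changes $L_\star$ by a factor $1+O(\rho)$. Our estimates are uniform over regular chains, so we may take $P=P^\star$.

Generate the trajectory from an infinite i.i.d. list for each state. Let $C_{sj}(m)$ count the token $j$ among the first $m$ entries of the list of $s$. Define the vector $U_s(m)$ by

$$U_{sj}(m)=\frac{Q^\star_{sj}}{P^\star_{sj}}\big(C_{sj}(m)-mP^\star_{sj}\big).$$

The array $A_e=Q^\star_e\hat P_e/P^\star_e$ has rows $A_s=Q^\star_s+U_s(n_s)/n_s$.

Put $m_s=\lceil n\mu_s\rceil$. Each list entry changes $U_s$ by $O(1)$ in $\ell^1$. By lemma B.2, with high probability,

$$A_s=Q^\star_s+U_s(m_s)/m_s+O(\epsilon_V)\qquad\text{in }\ell^1,\text{ for all }s.$$

Consider the three quantities

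$$\frac1{m_s}\sum_jU_{sj}(m_s),\qquad\frac{\|U_s(m_s)\|_1}{m_s},\qquad\frac{\|U_s(m_s)-U'_s(m_s)\|_1}{2m_s}.$$

Their means are $0$, $O(\lambda^{-1/2})$ and $(1+o(1))H_s$. The last value follows from the central limit theorem, which gives

$$\mathbb E|C_{sj}(m_s)-C'_{sj}(m_s)|=(2+o(1))\sqrt{m_sP^\star_{sj}/\pi}.$$

By the bounded differences inequality, with high probability all three are within $O(\epsilon_V)$ of their means, for every $s$. Lemma B.1 then shows that $\hat Q=\mathcal T(\hat P)$ satisfies, with high probability and uniformly in $s$,

$$\|\hat Q_s-Q^\star_s\|_1=O(\lambda^{-1/2}),\qquad d_{\rm TV}(\hat Q_s,\hat Q'_s)=H_s+o(\lambda^{-1/2}).\tag{D.1}$$

The first estimate proves accuracy.

Given the data, the survival probability is the entry of $\hat K^t\mathbf 1$ at the final state of the prompt, where $\hat K=\min(\hat Q,\hat Q')$. Equations (B.1) and (D.1) give, entrywise,

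$$\hat K(\mathbf 1-b)=\mathbf 1-H-Q^\star b+o(\lambda^{-1/2})=\Big(1-\frac{1+o(1)}{L_\star}\Big)(\mathbf 1-b).$$

The matrix $\hat K$ is nonnegative and $\|b\|_\infty=o(1)$. Iterating the upper and lower bounds gives $\hat K^t\mathbf 1=e^{-t/L_\star}+o(1)$ entrywise, uniformly in $t$. ∎

### D.2 A shared random bias: proof of theorem 3.1(iii)

Choose $\sigma$ with $\sqrt{N/\lambda}\ll\sigma\ll\delta$. Let the seed be a unit-rate Poisson process $(Y_i,\tau_i)$ on $\mathbb R^N\times(0,\infty)$. The pipeline selects the point $Y$ that minimises

$$\frac{\|Y_i-V\hat P\|_2^2}{2\sigma^2}+\log\tau_i ,$$

and returns $\mathcal T(Y_+/V)$. Equivalently, it minimises $\tau_i/g(Y_i)$, where $g$ is the density of $\mathcal N(V\hat P,\sigma^2\mathrm{Id})$. Given the data, $Y$ has density $g$.

*Agreement.* A point $(y,\tau)$ wins in both runs exactly when the process has no point $(\tilde y,\tilde\tau)$ with

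$$\tilde\tau<\tau\max\Big\{\frac{g(\tilde y)}{g(y)},\frac{g'(\tilde y)}{g'(y)}\Big\}.$$

Integrating the probability of this event over $(y,\tau)$ gives the standard bound

$$\Pr(Y=Y'\mid D,D')\ge\frac{\int\min(g,g')}{\int\max(g,g')}\ge1-2d_{\rm TV}(g,g')\ge1-\frac{V\|\hat P-\hat P'\|_2}\sigma .$$

With high probability, $n_s\in[m_s/2,2m_s]$ for all $s$. Doob's inequality gives

$$\mathbb E\max_{m\le2m_s}\|C_s(m)-mP_s\|_2^2\le8m_s .$$

Hence $V^2\|\hat P-P\|_2^2=O_{\mathbb P}\big(V^2\sum_s1/m_s\big)=O_{\mathbb P}(N/\lambda)$. By the choice of $\sigma$, we have $Y=Y'$ with high probability.

*Accuracy.* By section D.1 and Gaussian concentration, with high probability every row of $Y_+/V$ is within $O(\sigma+\lambda^{-1/2})$ of the corresponding row of $P$ in $\ell^1$. By lemma B.1, every row of $\mathcal T(Y_+/V)$ is then within $O(\sigma)=o(\delta)$ of the corresponding row of $\mathcal T(P)$. ∎
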